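# The Exact Ratio and the Limits of the Hassin–Rubinstein Algorithm for the Maximum Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The randomized algorithm of Hassin and Rubinstein (1998), which completes its paths to a tour arbitrarily, has performance ratio exactly $\frac{119}{167}$, less than the stated $\frac57$. A one-line change restores $\frac57$, and this is optimal for their scheme if the cycle cover is cut without looking at weights. We also bound the weight that wider classes of algorithms can collect before the completion. If at most $2^{o(n)}$ ways of cutting a maximum cycle cover are chosen without seeing the weights between its cycles, then even optimal reconnection by edges between cycles guarantees at most $\frac{26}{35}<\frac34$. The edges used by the later refinements of the algorithm guarantee at most $\frac{11}{14}<\frac45$.

**Keywords:** Analysis of algorithms, maximum traveling salesman, worst-case examples.

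## 1 Introduction

Consider a complete graph $G$ on $n\ge4$ vertices with nonnegative edge weights $w$, and let *opt* be the largest weight of a tour. A *path system* is a set of edges forming vertex disjoint paths. Throughout, $\mathcal C$ is a maximum weight cycle cover, so $w(\mathcal C)\ge opt$. An edge of $G$ is *internal* if both its vertices lie on the same cycle of $\mathcal C$, and *external* otherwise. We write $E'$ for the set of external edges, $M'$ for a maximum weight matching in $E'$, and $W$ for a maximum weight matching in $G$. A *cut* of $\mathcal C$ is a path system of internal edges.

Fisher, Nemhauser and Wolsey [4] obtained the ratio $\frac23$ by removing one edge from each cycle of $\mathcal C$. Following Kosaraju, Park and Stein [8], Hassin and Rubinstein [5] recovered some of the lost weight from external edges. They cut $\mathcal C$ at random, reconnect the pieces with $M'$, and state a guarantee approaching $\frac57$. They also suggest that computing the matching after the cut may give a better bound. Serdyukov [10] had reached $\frac34$ using $\mathcal C$ and $W$. Combining the two methods led to ratios approaching $\frac{25}{33}$ [6], $\frac{61}{81}$ deterministically [1], and $\frac{251}{331}$ [2]. The ratios $\frac79$ [9] and $\frac45$ [3] use further relaxations, and $\frac45$ is the best published guarantee that we know of. We know of no earlier tight example for [5], and of no bound on what its method can achieve.

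We show that the ratio of the algorithm of [5] is exactly $\frac{119}{167}\approx0.7126$, so Lemma 3 and Theorem 4 of [5] do not hold as stated. We repair the algorithm so that its ratio is exactly $\frac57\approx0.7143$. The suggested variant, with worst-case ties, is worse than the original: its ratio lies between $\frac{12}{17}\approx0.7059$ and $\frac{22}{31}\approx0.7097$.

We then consider algorithms of unlimited running time that choose a cut and extend it to a larger path system. The following bounds concern the weight of this path system. In the first three rows the algorithm may try $2^{o(n)}$ cuts and keep the best result.

| The cut may depend on | Edges that may be added | Best guarantee |
|---|---|---|
| $\mathcal C$ but no weights (the first candidate of [5] is also allowed) | $M'$ | exactly $5/7$ |
| $\mathcal C$ and the internal weights | $M'$ | at most $8/11$ |
| $\mathcal C$ and the internal weights | all of $E'$ | at most $26/35$ |
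| the whole instance | $M'$ | at most $3/4$ |
| the whole instance | $M'\cup W$ | at most $11/14$ |

By the third row, cutting before looking at the external weights cannot match Serdyukov's ratio. By the last row, no better use of the edges selected in [1, 2, 6, 10] can match [3]. For directed graphs the bound in the third row is $\frac35$, which accounts for the observation in [5] that the method stays below 0.6 there.

## 2 The algorithms

Figure 1 restates the algorithm of [5]. A vertex of degree 1 in $P$ is an *end*, and the two ends of a path are *mates*. A *square* is a cycle of length 4.

```
Max_TSP
  input A weighted complete graph G and a constant ε > 0.
  returns A tour.
  begin
  C := a maximum cycle cover.
  H := the union, over the cycles K of C, of
       a heaviest Hamiltonian path on the vertices of K, if |K| ≤ 1/ε,
       K without a lightest edge, otherwise.
  for every cycle K of C:
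       Number its edges e_1, ..., e_l consecutively,
       starting from a uniformly random edge.
       Remove e_3, e_6, ... .
       With probability (l mod 3)/3 remove e_1 as well.          (*)
       end for
  P := the remaining edges of C.
  M' := a maximum matching of external edges.
  M := the edges of M' that join two ends of P.
  Q := P ∪ M, less one uniformly random M-edge from each of its cycles.
  Complete H and Q arbitrarily to tours, and return the heavier tour.
  end Max_TSP
```

Figure 1: The algorithm of Hassin and Rubinstein

We also consider two variants.

• *Shared* is our repair. It tosses a single coin in line (\*) for all the squares. All other random choices remain independent.

• *Late* is the variant suggested in [5]. It takes $M$ to be a maximum weight matching among all external edges that join two ends of $P$.

The *ratio* of one of these algorithms is the supremum of the numbers $r$ such that, for some $\epsilon$, its expected output weighs at least $r\cdot opt$ on every instance, however ties are broken and the tours are completed.

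The edges removed from a cycle of length $l$ are pairwise nonadjacent, their expected number is $l/3$, and their distribution is invariant under rotation. Hence each edge of $\mathcal C$ lies in $P$ with probability $\frac23$, and each vertex is an end with probability $\frac23$. A square is *singly cut* with probability $\frac23$ and *doubly cut* otherwise.

The comparison in the first lemma is the main idea of the analysis in [5]. We give a short proof of the form that we need.

**Lemma 1** *Let $u\ne u'$ be vertices of a cycle $K$ of $\mathcal C$. If $K$ is a square, condition on its being singly cut. Then*
$$\Pr[u,u'\text{ are mates}]\le\Pr[u\text{ is an end and }u'\text{ is not}].$$

**Proof:** Suppose that $u$ and $u'$ are not adjacent on $K$. They are mates when one of the two arcs from $u$ to $u'$ is a component of $P$. Shift such an arc one step in its own direction. The shifted arc is a component with the same probability, and in that event $u$ is an end and $u'$ is not. The two shifted events are disjoint, since they remove different edges at $u$. The inequality follows.

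Suppose now that $u$ and $u'$ are adjacent, and let $l=|K|$. Let $a$, $b$ and $c$ be the expected numbers of paths left from $K$ with one edge, with $2,\dots,l-2$ edges, and with $l-1$ edges, respectively. The left side equals $(a+c)/l$. The event on the right says that a path with at least two edges starts at $u$ along $uu'$, so its probability is $(b+c)/l$.

If $3$ divides $l$, or $K$ is a singly cut square, then $a=0$. In the other cases $a=\frac23$. The edges $e_4,e_5$ then form a component with probability $\frac23$ if $l=5$, and always if $l\ge7$. Thus $a\le b$. ∎

**Lemma 2** *Every edge of $M'$ belongs to $Q$ with probability at least $\frac{23}{72}$ in Max_TSP, and at least $\frac13$ in Shared.*

**Proof:** Let $e=uv\in M'$, with $u$ on the cycle $K$. Fix the cuts of all other cycles so that $v$ is an end. If $K$ is a square, fix also whether it is singly or doubly cut.

Walk from $v$ to its mate, then along an edge of $M'$, then to the next mate, and so on. If the walk cannot be continued before it reaches $K$, then $e$ lies on no cycle of $P\cup M$. Otherwise it first reaches $K$ at a vertex $u'\ne u$ that does not depend on the cut of $K$. Given that $u$ is an end, there are three possibilities.

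• $u'$ is not an end. Then $e$ lies on no cycle and is not removed.

• $u'$ is the mate of $u$. Then $e$ is removed with probability at most $\frac12$.

• $u'$ is an end of another path. A cycle through $e$ then contains two paths from $K$. Consecutive paths on it come from different cycles of $\mathcal C$, so it has at least four edges of $M$. Hence $e$ is removed with probability at most $\frac14$.

Unless $K$ is a doubly cut square, Lemma 1 shows that the first possibility is at least as likely as the second. So, given $e\in M$, the probability of removal is at most $\frac14$. If $K$ is a doubly cut square, the second possibility has probability at most $\frac12$, and the probability of removal is at most $\frac12\cdot\frac12+\frac12\cdot\frac14=\frac38$.

If one of the two cycles joined by $e$ is not a square, take it as $K$. In both algorithms $e$ then survives with probability at least $\frac49\cdot\frac34=\frac13$.

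Suppose that both are squares, and take a singly cut one as $K$ when possible. Given that zero, one or two of them are doubly cut, $e$ survives with probability at least
$$\tfrac14\cdot\tfrac34=\tfrac3{16},\qquad \tfrac12\cdot\tfrac34=\tfrac38,\qquad \tfrac58,$$
respectively. In *Max_TSP* these cases have probabilities $\frac49,\frac49,\frac19$, for a total of $\frac{23}{72}$. In *Shared* they have probabilities $\frac23,0,\frac13$, for a total of $\frac13$. ∎

We next follow [5] in splitting an optimal tour $T$ into internal and external edges. If $\mathcal C$ is a single cycle then $w(H)\ge\frac34opt$, which is enough for the next two lemmas. So assume that it has several cycles.

Let $h_K$ be the largest weight of a Hamiltonian path on the vertices of $K$. Put $h=\sum_K h_K$ and $T_{ext}=T\cap E'$. The maximality of $\mathcal C$ gives $h_K\le w(K)$. The edges of $T$ within the vertex set of $K$ form a path system, so they weigh at most $h_K$. Therefore
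$$w(H)\ge(1-\epsilon)h,\qquad w(T_{ext})\ge opt-h. \tag{1}$$
If $T_{ext}\ne T$ then $T_{ext}$ is the disjoint union of two matchings. If $T_{ext}=T$ then it contains a matching of weight at least $\frac13opt$.

**Lemma 3** *If every edge of $M'$ belongs to $Q$ with probability at least $\sigma$, where $0\le\sigma\le\frac12$, then*
$$\mathbf E\max\{w(H),w(Q)\}\ge(1-\epsilon)\frac{4+3\sigma}{6+3\sigma}\,opt.$$

**Proof:** We have $\mathbf Ew(Q)\ge\frac23opt+\sigma w(M')$. If $T_{ext}=T$, this is at least $\frac{2+\sigma}3opt$, which suffices. Otherwise (1) gives
$$\mathbf Ew(Q)+\tfrac\sigma2h\ge\left(\tfrac23+\tfrac\sigma2\right)opt.$$
Hence $\max\{h,\mathbf Ew(Q)\}\ge\frac{4+3\sigma}{6+3\sigma}opt$, and the first inequality of (1) completes the proof. ∎

**Lemma 4** *In Late, $\mathbf E\max\{w(H),w(Q)\}\ge(1-\epsilon)\frac{12}{17}opt$.*

**Proof:** Every cycle of $P\cup M$ has at least two edges of $M$, so $\mathbf Ew(Q)\ge\frac23opt+\frac12\mathbf Ew(M)$. If $T_{ext}=T$ then $\mathbf Ew(M)\ge\frac49\cdot\frac13opt$, which suffices. Assume $T_{ext}\ne T$.

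Call a triangle of $\mathcal C$ *simple* if $T$ contains two of its edges. Let $B$ consist of the edges of $T_{ext}$ that meet simple triangles. Split $T_{ext}$ into two matchings, select one at random, and take those of its edges that join two ends of $P$. Now consider an edge $ax\in B$ of the other matching, with $a$ on a simple triangle. It is the only edge of $T_{ext}$ at $a$. Take it too if $a$ and $x$ are ends, unless $x$ has a second edge $xz\in T_{ext}$ with $z$ an end. The edges taken form a matching.

When $z$ exists it is not on the triangle of $a$, for otherwise $T$ would contain a 4-cycle. Thus $a,x,z$ lie on distinct cycles. The second step therefore takes $ax$ with probability at least $\frac12\cdot\frac49\cdot\frac13$, and
$$\mathbf Ew(M)\ge\tfrac29w(T_{ext})+\tfrac2{27}w(B). \tag{2}$$

Let $t_K$ be the smallest edge weight of a triangle $K$. Let $\tau_1$ and $\tau_2$ be the sums of $t_K$ over the simple triangles and over the other triangles. We use three inequalities.

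• $w(T_{ext})\ge opt-h+\tau_2$. Indeed, $T$ has at most one edge in a triangle that is not simple, and that edge weighs at most $h_K-t_K$.

• $w(B)\ge\tau_1+opt-w(\mathcal C)$. Indeed, removing $B$ from $T$ and closing the simple triangles gives a subgraph of a cycle cover.

• $\tau_1+\tau_2\ge3w(\mathcal C)-4h$. Indeed, $4h_K\ge3w(K)-t_K$ for triangles, and $4h_K\ge3w(K)$ for longer cycles.

Substituting in (2) and using $w(\mathcal C)\ge opt$, we get
$$\mathbf Ew(M)\ge\tfrac29(opt-h)+\tfrac2{27}(3\,opt-4h).$$
Hence $27\,\mathbf Ew(Q)+7h\ge24\,opt$, so $\max\{h,\mathbf Ew(Q)\}\ge\frac{12}{17}opt$. Now apply (1). ∎

## 3 The examples

Our instances have a size parameter $N\to\infty$, and unspecified weights are zero. The positive edges have bounded weights and form a graph of bounded degree. Consequently, joining the paths of any path system in random order and with random directions adds only $O(1)$ to its expected weight. (With $m$ paths, counting isolated vertices, there are $O(m)$ positive edges between their extremities, and each is used with probability $O(1/m)$.) We may therefore ignore the completion step.

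Several examples share one construction, made of $N$ *blocks*. A block contains a *hub* cycle of length $l$ and $l$ *outer* cycles. One outer cycle, the *partner*, also has length $l$. For each $i$, a *rung* joins the $i$-th vertex of the hub to the $i$-th vertex of the partner. A block may also contain a *filler*, which is a triangle with weights $f,0,0$. These cycles form $\mathcal C$.

Open every outer cycle by omitting one edge. Arrange the resulting $lN$ paths and the $lN$ hub vertices alternately along a single circuit $Z$. The edges of $Z$ at hub vertices are *links*. Rungs and links have weight 1, and an edge may be both. There are two types of instance.

• *Type I:* the edges of outer cycles have weight 2 and those of hubs have weight 0.

• *Type II:* the edges of outer cycles and of hubs have weight 1.

**Lemma 5** *In both types, $\mathcal C$ is a maximum cycle cover, the rungs form a maximum matching in $E'$, and $opt\ge w(\mathcal C)-1$.*

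**Proof:** In type I put $y_v=1$ on outer cycles and $y_v=0$ on hubs. In type II put $y_v=\frac12$ on both. Put $y_v=0$ on fillers. Except for the positive filler edges, every edge satisfies $w(uv)\le y_u+y_v$, with equality on $\mathcal C$ and on $Z$. So no cycle cover weighs more than $2\sum_v y_v+fN=w(\mathcal C)$.

The circuit $Z$ without one link, together with the positive filler edges, is a path system of weight $w(\mathcal C)-1$. Finally, every positive external edge has weight 1 and meets a hub vertex, and the rungs cover all hub vertices. ∎

Ties are not essential in Lemma 5. Add $2\eta$ to every edge of $\mathcal C$ and $\eta$ to every rung, for a small $\eta>0$. Then $\mathcal C$ is the only maximum cover, and every maximum matching in $E'$ consists of all the rungs and possibly some edges of weight zero. The weights computed below change by $O(\eta N)$.

**Theorem 6** *The ratio of Max_TSP is exactly $\frac{119}{167}$.*

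**Proof:** Lemmas 2 and 3, with $\sigma=\frac{23}{72}$, show that the ratio is at least $\frac{119}{167}$.

For the converse take type I with $l=4$ and $f=\frac{11}6$, and let the three outer cycles other than the partner be triangles. In each block $\mathcal C$ weighs $8+18+\frac{11}6=\frac{167}6$. For every $\epsilon$, $H$ weighs $6+12+\frac{11}6=\frac{119}6$ per block.

The hub, the partner and the rungs form a cube. We count the rungs of one cube that belong to $Q$.

• Both squares are singly cut (probability $\frac49$). With probability $\frac14$ the removed edges correspond to each other, so two rungs close a cycle and one survives. With probability $\frac12$ exactly one rung is in $M$, and otherwise none is. The mean is $\frac34$.

• Exactly one square is doubly cut (probability $\frac49$). Two rungs are in $M$, and they close a cycle with probability $\frac12$. The mean is $\frac32$.

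• Both are doubly cut (probability $\frac19$). All four rungs are in $M$, and they lie on two cycles or on one, with equal probabilities. The mean is $\frac52$.

The expected number of surviving rungs is $\frac13+\frac23+\frac5{18}=\frac{23}{18}$. Thus a block contributes
$$\tfrac23\cdot\tfrac{167}6+\tfrac{23}{18}=\tfrac{119}6$$
to $\mathbf Ew(Q)$. The contributions of the blocks are independent and bounded, so $\mathbf E\max\{w(H),w(Q)\}=\frac{119}6N+O(\sqrt N)$. By Lemma 5, $opt\ge\frac{167}6N-1$. ∎

In the cube, a rung of $M$ is removed with probability $\frac9{32}$, whereas Lemma 3 of [5] asserts at most $\frac14$. The bound $\frac{5(1-\epsilon)}{7-6\epsilon}$ of Theorem 4 of [5] therefore fails for $\epsilon<\frac2{121}$. All rungs have the same weight, so removing a lightest $M$-edge from each cycle does not help.

**Theorem 7** *The ratio of Late is between $\frac{12}{17}$ and $\frac{22}{31}$. Even if ties are broken favorably and the $M$-edge removed from each cycle is chosen freely, it is at most $\frac57$.*

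**Proof:** The lower bound is Lemma 4. For the upper bound take $N$ copies of the following graph. It has two triangles $abc$ and $a'b'c'$ with unit weights, a triangle of weight zero containing a vertex $x$, and a filler with $f=\frac89$. In addition, $w(ax)=w(a'x)=1$.

A cycle cover contains at most two unit edges at $a$, two at $a'$, and the edges $bc$ and $b'c'$. So the triangles form a maximum cover, of weight $\frac{62}9$ per copy. The paths $cbaxa'b'c'$ and the filler edges show that $opt=\frac{62}9N$. Also $w(H)=\frac{44}9N$.

A copy contributes a positive edge to $M$ exactly when $x$ and at least one of $a,a'$ are ends. This has probability $\frac23\cdot\frac89=\frac{16}{27}$. Break ties so that $M$ also contains the zero edge between the mates of the two matched vertices. The positive edge then lies on a cycle with two $M$-edges and survives with probability $\frac12$. Each copy contributes $\frac23\cdot\frac{62}9+\frac8{27}=\frac{44}9$ to $\mathbf Ew(Q)$. By independence of the copies, the ratio is at most $\frac{44}{62}$.

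For the second statement take type I with $l=3$, $f=3$, and all cycles triangles. Give all nine edges between a hub and its partner the weight $1+\eta$, and add $2\eta$ to the edges of $\mathcal C$. As in Lemma 5 and the comment after it, $\mathcal C$ is the only maximum cover and $opt\ge21N-1$. Every maximum $M$ matches the two ends in each hub to the two ends in its partner, and exactly one of these two edges survives. Up to $O(\eta)$, a block contributes 15 to $w(H)$ and $14+1$ to $\mathbf Ew(Q)$. Let $N\to\infty$ and $\eta\to0$. ∎

We turn to other ways of cutting $\mathcal C$. For a cut $P$ and a set $X\subseteq E'$, let $val(P,X)$ be the largest weight of a path system $Q$ with $P\subseteq Q\subseteq P\cup X$. Thus the reconnection is optimal, but internal edges outside $P$ are not restored.

A *rule* is a randomized procedure, of any running time, that outputs a list of at most $2^{o(n)}$ cuts. It is *blind* if its input is $\mathcal C$ without any weights. It is *local* if its input is $\mathcal C$ and the weights of all internal edges. The procedure that produces $P$ in Figure 1 is blind, and the one that produces both $H$ and $P$ is local. The *value* of a rule with $X$ is the expected maximum of $val(P,X)$ over its list.

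We use Yao's averaging argument [11] in the following form.

**Lemma 8** *Consider a random instance with $O(N)$ vertices, all of whose outcomes present the same input to a rule. Suppose that for every fixed cut $P$, $val(P,X)$ is at most a constant plus a sum of $N$ independent, uniformly bounded variables, and that this bound has mean at most $\mu N$. Then on some outcome the value of the rule with $X$ is at most $\mu N+o(N)$. This remains true if a further candidate of weight at most $\mu N$ is allowed.*

**Proof:** The list is independent of the outcome, so we may fix it. By Hoeffding's inequality [7], the bound for a given cut exceeds $(\mu+\delta)N$ with probability $e^{-\Omega(\delta^2N)}$. For fixed $\delta>0$, the probability that this happens for some cut in the list tends to zero. All values are $O(N)$, so the expected maximum of $\mu N$ and the values in the list is $\mu N+o(N)$. Some outcome does not exceed this average. ∎

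**Theorem 9** *Consider the algorithms that apply a blind rule, extend each of its cuts optimally by edges of $M'$, and select the heaviest among these path systems and $H$. The supremum of their guarantees is exactly $\frac57$. The ratio of Shared is exactly $\frac57$.*

**Proof:** The cut used by *Shared* is blind. Lemmas 2 and 3, with $\sigma=\frac13$, give the guarantee $(1-\epsilon)\frac57$.

For the converse take type I with $l=3$, $f=3$, and all cycles triangles. A block has five triangles of total weight 21, and it contributes 15 to $w(H)$. Fix the triangles and their division into blocks. Independently in each block, assign the five roles to the triangles uniformly at random, and choose the positive edge of the filler uniformly at random. Then add the rungs and links. Every edge of $\mathcal C$ has expected weight $\frac{21}{15}=\frac75$.

Fix a cut $P$. In a given block it has $10-k$ edges for some $k\ge0$, and at least $4-k$ of them lie in the hub and the partner. A path system has at most five edges on these six vertices, so at most $1+k$ rungs can be added. The contribution of the block is therefore at most the weight of $P$ in it plus $1+k$. These bounds are independent, and each has mean
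$$\tfrac75(10-k)+1+k\le15.$$
Lemma 8 applies with $\mu=15$, while $opt\ge21N-1$. ∎

A local rule can recognize hubs and fillers by their weights. In the next example the vertices that connect the triangles are hidden in a long cycle of light edges. Freeing them would cost almost nothing if their positions were known. A local rule, however, can free a given fraction of them only by freeing that fraction of the whole cycle.

**Theorem 10** *No local rule guarantees a value of $r\cdot opt$ with $E'$ for any $r>\frac{26}{35}$, or with $M'$ for any $r>\frac8{11}$. In complete directed graphs, where cycle covers may contain 2-cycles, no local rule guarantees $r\cdot opt$ with $E'$ for any $r>\frac35$.*

**Proof:** Put $p=\frac89$ if $X=E'$ and $p=\frac23$ if $X=M'$. Fix a large integer $s$. The cover $\mathcal C$ consists of $N$ pairs of triangles with unit weights, and a *ring* of $sN$ edges of weight $2p/s$ each. Divide the vertices of the ring into $N$ groups of size $s$.

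For each $i$ choose, uniformly and independently, a vertex $x_i$ of the $i$-th group and two *ports* $a_i,a_i'$, one in each triangle of the $i$-th pair. Set
$$w(a_ix_i)=1,\qquad w(a_i'x_i)=1-\tfrac1s.$$
The internal weights do not depend on these choices. The positive edges of $M'$ are the edges $a_ix_i$.

Every positive edge outside the ring meets a port or is the side of a triangle opposite to a port. A cycle cover thus has at most $6N$ such edges, and it weighs at most $(6+2p)N$. Equality requires the whole ring, and then all the triangles. So $\mathcal C$ is the only maximum cover.

Remove the ring edges at every $x_i$, and use $x_i$ to join two-edge paths in its two triangles. The result is a path system, and therefore
$$opt\ge\left(6+2p-\tfrac5s\right)N. \tag{3}$$

Fix a cut $P$, and let $c(v)=2-\deg_P(v)$. Let $c_i=\mathbf E\,c(x_i)$ be the average of $c$ over the $i$-th group. The cut has $sN-\frac s2\sum_i c_i$ edges on the vertices of the ring. Their weight is at most
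$$2pN-p\sum_i c_i. \tag{4}$$

Let $k_i\le4$ be the number of edges of $P$ in the $i$-th pair of triangles. If $X=E'$, let $I_i$ indicate that $c(a_i)>0$ or $c(a_i')>0$. If $X=M'$, let it indicate that $c(a_i)>0$. The edges of $X$ that can be added at $x_i$ weigh at most $c(x_i)I_i$, and these $N$ variables are independent. We claim that
$$k_i+\mathbf E[c(x_i)I_i]\le4+pc_i. \tag{5}$$

If $k_i=4$ then each of the two triangles has exactly one vertex of degree 2. Hence $\mathbf EI_i=p$, and (5) holds with equality because $I_i$ is independent of $x_i$. If $k_i\le3$ then (5) follows from $(1-p)c_i\le\frac23$.

Adding (4) and the inequalities (5), we find that Lemma 8 applies with $\mu=4+2p$. By (3), and since $s$ is arbitrary, no guarantee exceeds $\frac{2+p}{3+p}$. This is $\frac{26}{35}$ for $p=\frac89$ and $\frac8{11}$ for $p=\frac23$.

In the directed case take $N$ 2-cycles with unit weights, and a directed ring of $sN$ arcs of weight $\frac1{2s}$ each. Choose $x_i$ as before, choose a random vertex $a_i$ of the $i$-th 2-cycle, and give the arc $(a_i,x_i)$ weight 1. In $\mathcal C$ every vertex uses a heaviest outgoing arc, and no other cover has this property. Removing from $\mathcal C$ the arcs that leave $a_i$ or enter $x_i$, and adding the arcs $(a_i,x_i)$, shows that $opt\ge(\frac52-\frac1{2s})N$.

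For a fixed cut $P$, let $c_i$ be the probability that no arc of $P$ enters $x_i$. The ring contributes at most $\frac12N-\frac12\sum_i c_i$. If $P$ has an arc in the $i$-th 2-cycle, then $(a_i,x_i)$ can be added with probability at most $\frac12c_i$. If it has none, then this 2-cycle and $(a_i,x_i)$ together contribute at most 1. In both cases their mean contribution is at most $1+\frac12c_i$. Lemma 8 applies with $\mu=\frac32$, which gives the bound $\frac35$. ∎

Finally, we let the cut depend on the whole instance and restrict only the external edges.

**Theorem 11** *There are arbitrarily large instances with weights 0 and 1, and choices of $\mathcal C$ and $M'$, in which every path system made of internal edges and edges of $M'$ weighs at most $\frac34opt$. There are also such instances, and choices of $\mathcal C$, $M'$ and $W$, in which every path system made of internal edges and edges of $M'\cup W$ weighs at most $\frac{11}{14}opt$.*

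**Proof:** Take type II with $l=3$ and no fillers. Let the two outer cycles other than the partner have length $m\in\{3,4\}$. The circuit $Z$ is a tour, so $opt=(6+2m)N$. Let $M'$ consist of the rungs.

The positive internal edges and the rungs form three components in each block: a prism and two $m$-cycles. A path system therefore contains at most $(3+2m)N$ of these edges. For $m=3$ the ratio is $\frac9{12}$.

For $m=4$, the rungs and two opposite sides of every square form a perfect matching of unit edges, which we take as $W$. It supplies no new edge, and the ratio is $\frac{11}{14}$. ∎

With the perturbation described after Lemma 5, both bounds hold up to $O(\eta)$ for all choices of $\mathcal C$, $M'$ and $W$. Only $W$ needs checking. Credit each matched vertex with half the weight of its matching edge. Every vertex gets at most $\frac12+\eta$, and some vertex of each triangle gets at most $\frac12+\frac\eta2$. A perfect matching made of edges of $\mathcal C$ and one rung per block attains all these bounds. A link that is not a rung gives its hub vertex only $\frac12$, so it belongs to no maximum matching.

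## 4 Concluding remarks

The values $\frac{119}{167}$ and $\frac57$ are exact. We have not shown that the bounds of Theorems 10 and 11 are attained, and Theorem 7 leaves a gap of less than 0.004. Theorem 6 concerns the randomized algorithm. It does not determine the ratio of the derandomization outlined in [5], which selects the best point of a small sample space.

The bound $\frac8{11}$ is the value given by Lemma 3 for $\sigma=\frac49$. It is what *Max_TSP* would guarantee if no edge of $M$ had to be removed. Thus no local rule, with optimal use of $M'$, can gain more than what is lost in breaking the cycles of $P\cup M$. The proof of Theorem 10 uses only degree constraints on the added edges. Its bounds therefore also hold for algorithms that allow these edges to close cycles, and then break each cycle at any edge.

Before their final completion, the tours of [1, 2, 6, 10] consist of internal edges and edges of $M'\cup W$. By Theorem 11, reaching $\frac45$ requires a further source of edges, such as the additional relaxation of [3] or a completion step that looks at the weights. It would be interesting to know whether the internal edges together with $M'$ always contain a path system of weight $\frac34opt$, and whether adding $W$ raises this to $\frac{11}{14}opt$.
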